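# A Sharp Calibration Limit for Pivot-Based Pseudo-Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Harmon and Hoff replaced the sandwich estimate of variance by a score pivot, and suggested that the pivot might also support a pseudo-Bayesian analysis. We determine how accurate such an analysis can be for a $p$-dimensional mean, when the true covariance is an unknown Lipschitz function of the mean with eigenvalues in a fixed range. Accuracy is measured by the Monahan–Boos criterion, in which the parameter is drawn from the analyst's own prior. For $p$ at most a small multiple of $n$, every pseudo-likelihood whose posterior variance exceeds the sandwich variance by at most a small factor has worst-case calibration error of order at least $\min(1,p/\sqrt n)$. This holds even for normal data and normal priors. The pivot attains this rate for sub-Gaussian data and priors that satisfy mild curvature and tail conditions. When $\sqrt n\ll p\le n$, worst-case coverage can be kept away from zero only by inflating the variance by a constant fraction of the worst-case factor.

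## 1 Introduction

An analyst who distrusts a parametric model may still have good prior information about the parameter that the model estimates. Frequentist inference for this pseudo-true parameter usually relies on the sandwich estimate of variance (Huber, 1967; White, 1982). Harmon and Hoff (2015) proposed inverting the self-normalized score instead. They showed that in fixed dimension this pivot loses no asymptotic efficiency, and they reported better coverage in small samples. They closed by suggesting that the pivot might be the basis of a pseudo-Bayesian analysis, although its density is rarely a true likelihood. This paper finds how far that extension can go.

The standard they cite is that of Monahan and Boos (1992). Draw the parameter from the prior, draw the data from the true model, and ask whether credible bounds cover at their stated rates. A true likelihood passes this test exactly, for every prior. The same test underlies simulation-based checks of Bayesian computation (Cook, Gelman and Rubin, 2006).

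Many substitutes for the likelihood have been proposed. They include exponentiated quadratic forms in estimating equations (Chernozhukov and Hong, 2003; Yin, 2009), empirical likelihoods (Lazar, 2003; Schennach, 2005), and sandwich posteriors (Müller, 2013; Hoff and Wakefield, 2013). Lazar examined the Monahan–Boos criterion by simulation. Fang and Mukerjee (2006) studied higher-order frequentist matching for a scalar mean within a specified class of empirical-type likelihoods. The closest work is that of Frazier, Drovandi and Kohn (2023). They prove first-order frequentist calibration of a score-based posterior in fixed dimension, and leave growing dimension open. These results concern particular constructions. We know of no earlier bound on the calibration error that applies to all of them.

We prove such a bound for inference on a mean, and show that the pivot attains it. Among pseudo-likelihoods that are essentially no wider than the sandwich, the minimax calibration error has order $\min(1,p/\sqrt n)$, provided $p/n$ is small. Thus no higher-order refinement can improve on the rate $n^{-1/2}$ for one parameter, and calibration is possible exactly when $p=o(\sqrt n)$. The obstruction is the unknown mean-variance relationship, whose derivative cannot be learned from a single sample. The condition $p^2\ll n$ is familiar from normal approximation of a true posterior (Katsevich, 2023). Here it limits every choice of pseudo-likelihood, whatever its shape.

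Section 2 sets up the problem. Section 3 exhibits the obstruction with one parameter. Section 4 states the theorems and gives a multi-parameter example, and Section 5 discusses their scope. The theorems are proved in the appendices.

## 2 Pseudo-Bayesian Pivot Method

Let $Y=(y_1,\dots,y_n)$ be a sample in $\mathbb R^p$, with mean $\bar y$ and covariance $S=n^{-1}\sum_i(y_i-\bar y)(y_i-\bar y)^T$. Let the working model be an exponential family with sufficient statistic $y$, parametrized by its mean. The pseudo-true parameter is then the true mean. The score at $\vartheta$ is $y_i-\vartheta$ times a matrix that cancels on normalization. The sandwich statistic and the Harmon–Hoff pivot are therefore

$$T_{SW}(\vartheta)=n(\vartheta-\bar y)^TS^{-1}(\vartheta-\bar y),\qquad T_{PV}(\vartheta)=\frac{T_{SW}(\vartheta)}{1+T_{SW}(\vartheta)/n}.$$

Their normal approximations give $L_{SW}=e^{-T_{SW}/2}$ and $L_{PV}=e^{-T_{PV}/2}$. We set both equal to 1 if $S$ is singular.

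More generally, a *pseudo-likelihood* is any measurable function $L(\vartheta;Y,U)\ge0$, where $U$ is an independent randomization. It may not depend on the prior or on the true model. Given a prior $\Pi$, the pseudo-posterior is $Q(d\vartheta)\propto L(\vartheta;Y,U)\,\Pi(d\vartheta)$. We assume that the normalizing constant is positive and finite for every data set and every prior considered.

The data are generated by drawing $\theta\sim\Pi$ and then sampling independently from a distribution $G_\theta$ with mean $\theta$ and covariance $\Sigma(\theta)$. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Fix $\kappa>1$, $\lambda>0$ and $M<\infty$. Let $\mathcal C$ be the class of pairs $(\Pi,G)$ satisfying three assumptions.

1. The prior has a density $f$ that is positive exactly on an open convex set $\Theta$, and $f(\vartheta)e^{-n|\vartheta|^2/8}$ is log-concave. Also $E\log(1+|\theta-\mu|)\le\sqrt n$ for some point $\mu$.
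2. On $\Theta$ we have $\kappa^{-1}I\preceq\Sigma(\theta)\preceq I$ and $\|\Sigma(\theta)-\Sigma(\theta')\|\le\lambda|\theta-\theta'|$.
3. Under each $G_\theta$, we have $E\{a^T(y_1-\theta)\}^4\le M$ for unit vectors $a$, and $E\|S-\Sigma(\theta)\|^4\le M(p/n)^2$.

The upper bound $I$ in Assumption 2 is a choice of units. Assumption 3 holds with a suitable $M$ for uniformly sub-Gaussian families when $p\le n$ (Vershynin, 2018, Section 4.6). For fixed $p$, bounded eighth moments suffice.

Our lower bounds use only the class $\mathcal N$ of pairs with

$$\Pi=N\{\mu,I/(2p)\},\qquad G_\theta=N\{\theta,\Sigma(\theta)\},$$

where $\mu$ is arbitrary and $\Sigma$ satisfies Assumption 2. Such a prior is worth at most $2p$ observations in any direction. For $p\le n$, we have $\mathcal N\subset\mathcal C$ once $M$ exceeds an absolute constant, which we assume.

For $a\ne0$, the Monahan–Boos statistic is $H_a=Q\{\vartheta:a^T\vartheta\le a^T\theta\}$. It is uniform on $(0,1)$ for a genuine posterior. Define the *calibration error*

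$$\Delta(L;\mathcal C)=\sup_{(\Pi,G)\in\mathcal C}\ \sup_{a\neq0}\int_0^1\big|\Pr(H_a\le v)-v\big|\,dv,$$

and define $\Delta(L;\mathcal N)$ similarly. The integral is the coverage error of a one-sided credible bound, averaged over its level. The equal-tailed $1-\alpha$ credible interval covers $a^T\theta$ when $\alpha/2\le H_a\le1-\alpha/2$.

The useless choice $L\equiv1$ is perfectly calibrated, so we must also measure precision. Define the *variance inflation* relative to the sandwich by

$$K(L)=\sup_{(\Pi,G)\in\mathcal N}E\left[\sup_{a\ne0}\frac{\operatorname{Var}_Q(a^T\vartheta)}{a^T\Sigma(\theta)a/n}\right].$$

## 3 One-Parameter Asymptotics and Example

We first compute the leading calibration error of the sandwich pseudo-posterior. We then return to the count data example of Harmon and Hoff.

### 3.1 One-Parameter Asymptotics

Let $\Pi=N(\mu,\tau^2)$ and $G_\theta=N\{\theta,\sigma^2(\theta)\}$, where $\sigma$ is Lipschitz and bounded away from zero and infinity. Write $\Phi$ and $\phi$ for the standard normal distribution function and density. Under $L_{SW}$, the pseudo-posterior is normal with variance $\Omega=(n/S+\tau^{-2})^{-1}$, and

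$$H_1=\Phi\left[\Omega^{1/2}\{n(\theta-\bar y)/S+(\theta-\mu)/\tau^2\}\right].$$

Since $\bar y$ and $S$ are independent given $\theta$,

$$E(H_1\mid\theta,S)=\Phi\left[\frac{\Omega^{1/2}(\theta-\mu)/\tau^2}{\{1+n\Omega\sigma^2(\theta)/S^2\}^{1/2}}\right].$$

Both $n\Omega$ and $S$ converge to $\sigma^2(\theta)$. The scaled deviation of this expression from $1/2$ is at most $S^{1/2}|\theta-\mu|/\tau^2$, which is bounded in $L^2$. Stein's identity therefore gives

$$\sqrt n\,\Big(EH_1-\frac12\Big)\longrightarrow\frac{E\{\sigma(\theta)(\theta-\mu)\}}{2\sqrt\pi\,\tau^2}=\frac{E\sigma'(\theta)}{2\sqrt\pi}.\tag{1}$$

A derivative of this kind also appears in the matching equation of Welch and Peers (1963). In a known model it can be corrected for. Here the sample comes from a single distribution $G_\theta$, so it reveals $\sigma(\theta)$ but not $\sigma'(\theta)$. Theorem 1 below shows that no pseudo-likelihood of sandwich precision removes the error of order $n^{-1/2}$.

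### 3.2 Overdispersed Counts

Take a Poisson working model and negative binomial data with mean $\theta$ and variance $1.3\theta$. At $\theta=3$ this is the distribution simulated by Harmon and Hoff. Let the prior be supported on a compact interval of positive means, on which its log-density is twice continuously differentiable.

After a change of units, Assumptions 1–3 hold for all large $n$. Theorem 2 below then shows that the pivot pseudo-posterior has calibration error $O(n^{-1/2})$. The discreteness of the data does not affect this rate.

## 4 Multi-Parameter Theory and Example

With several parameters, the analogue of $\sigma'$ is the divergence of a row of $\Sigma(\theta)$. This is a sum of $p$ derivatives, and it can have order $p$ even when $\Sigma$ is Lipschitz. This observation suggests the rate in the following theorems.

### 4.1 Multi-Parameter Asymptotics

**Theorem 1.** *There are constants $\eta,c>0$, depending only on $\kappa$ and $\lambda$, with the following property. If $p\le\eta n$, then every pseudo-likelihood with $K(L)\le1+\eta$ satisfies*

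$$\Delta(L;\mathcal N)\ge c\min(1,p/\sqrt n).$$

*Proof.* See Appendix A.

The theorem holds for every $\kappa>1$ and $\lambda>0$, so an arbitrarily weak unknown mean-variance relationship is enough. It assumes no smoothness, equivariance or asymptotic normality of $L$. The next result shows that the pivot meets the bound over the larger class $\mathcal C$.

**Theorem 2.** *Let $L$ be $L_{PV}$ or $L_{SW}$.*

*(a) There is a constant $C=C(\kappa,\lambda,M)$ such that $\Delta(L;\mathcal C)\le Cp/\sqrt n$ for all $n$ and $p$. More strongly, for each pair in $\mathcal C$ one can construct a vector $x$, jointly with $(\theta,Y)$, such that $x\mid\theta\sim N\{\theta,\Sigma(\theta)/n\}$ and the genuine posterior $P$ of $\theta$ given $x$ satisfies*

$$E\,\mathrm{TV}(P,Q)\le Cp/\sqrt n.$$

*(b) If $p/n\to0$, then $\limsup K(L)\le1$.*

*Proof.* See Appendix B.

Together, the theorems show that for all sufficiently small $p/n$,

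$$\inf_{L:\,K(L)\le1+\eta}\Delta(L;\mathcal C)\ \asymp\ \Delta(L_{PV};\mathcal C)\ \asymp\ \min(1,p/\sqrt n).$$

One might hope to get past $p\asymp\sqrt n$ by widening the pseudo-posterior and asking only for conservative two-sided intervals. This requires a widening of the worst-case order.

**Theorem 3.** *Let $\alpha,\beta\in(0,1)$ and $c_0=(\alpha\beta^2/2304)^2$. There is a constant $C=C(\alpha,\beta,\kappa,\lambda)$ with the following property. If $C\sqrt n\le p\le n$ and $K(L)\le c_0\kappa$, then for some pair in $\mathcal N$ the equal-tailed $1-\alpha$ credible interval for $\theta_1$ has coverage less than $\beta$.*

*Proof.* See Appendix A.

The constant $c_0$ is not optimized, and the theorem is informative only for large $\kappa$. The order $\kappa$, however, cannot be improved. Consider $L_0=\exp(-n|\vartheta-\bar y|^2/2)$, which uses the largest permitted covariance and has $K(L_0)\le\kappa$. Over $\mathcal N$, its posterior variance for $\theta_1$ is $1/(n+2p)$. Its posterior mean has mean squared error

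$$\frac{nE\Sigma_{11}(\theta)+2p}{(n+2p)^2}\le\frac1{n+2p}.$$

By Chebyshev's inequality, its nominal 95% intervals have coverage above 73% for every $p$.

### 4.2 Multi-Parameter Example

A common multiplicative error is enough to produce the failure. Let

$$\theta\sim N(e_1,I/p),\qquad y_i=\theta+(\varepsilon_i+\zeta_i\theta)/2,$$

where $e_1$ is the first coordinate vector, and $\varepsilon_i\sim N(0,I)$ and $\zeta_i\sim N(0,1)$ are independent. Then $\Sigma(\theta)=(I+\theta\theta^T)/4$, whose eigenvalues lie in $[1/4,1]$ with probability tending to one. Suppose that $p/\sqrt n\to b\in(0,\infty)$. The prior's share of the posterior precision then tends to zero in every direction.

The sandwich pseudo-posterior is normal with covariance $\Omega=(nS^{-1}+pI)^{-1}$ and mean $m=\bar y+p\Omega(e_1-\bar y)$. Hence

$$\sqrt n(\theta_1-m_1)=\sqrt n(\theta_1-\bar y_1)+\frac p{\sqrt n}\,e_1^T(n\Omega)(\bar y-e_1).$$

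In probability, $\|n\Omega-\Sigma(\theta)\|\to0$, $|\bar y-\theta|\to0$, $\theta_1\to1$ and $|\theta-e_1|\to1$. It follows that $n\Omega_{11}\to1/2$ and $e_1^T(n\Omega)(\bar y-e_1)\to1/4$. Therefore

$$(\theta_1-m_1)/\Omega_{11}^{1/2}\ \Rightarrow\ N(b/\sqrt8,\,1).$$

The pivot pseudo-posterior has the same limiting coverage, as shown at the end of Appendix B. For a nominal 95% interval, the limit is $\Phi(1.96-b/\sqrt8)-\Phi(-1.96-b/\sqrt8)$.

| $b$ | 2 | 4 | 8 |
|---|---|---|---|
| Limiting coverage | 0.89 | 0.71 | 0.19 |

The prior in this example is exactly correct. The frequentist pivot interval for $\theta_1$, computed from the first coordinates alone, has limiting coverage 0.95 for every $b$.

## 5 Discussion

For a mean, the pseudo-Bayesian analysis suggested by Harmon and Hoff is calibrated when $p=o(\sqrt n)$, and the pivot has the best possible rate. Any replacement, including an empirical likelihood, must either be wider than the sandwich or incur an error of the same order.

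The results have three limitations. First, the upper bound covers exponential family working models and the priors of Assumption 1. We have not proved it for regression or for arbitrary priors. Second, the constants in Theorem 1 come from a compactness argument and are not explicit. Third, the lower bounds concern analyses that multiply the prior by a function chosen without reference to that prior. They do not cover methods that adjust this function to the prior, or that use a known mean-variance relationship.

## Appendix A: Lower Bound Results

We construct one joint distribution of the parameter and the data that is compatible with a continuous path of priors. Calibration must hold all along the path, but moving the prior moves the pseudo-posterior. The path is the standard rotation of two Gaussian vectors. Throughout, $\Delta=\Delta(L;\mathcal N)$ and $K=K(L)<\infty$.

Put $\gamma=1-\kappa^{-1}$. For $w\in\mathbb R^p$ define

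$$\bar w=\frac{w}{\max(1,|w|)},\qquad u(w)=\frac{|\bar w|e_1+\bar w}2,\qquad\Sigma_w=\kappa^{-1}I+\gamma\,u(w)u(w)^T.$$

The map $u$ is 1-Lipschitz and $|u|\le1$. So $w\mapsto\Sigma_w$ is 2-Lipschitz, and $\kappa^{-1}I\preceq\Sigma_w\preceq I$. The first coordinate of $u$ satisfies

$$0\le u_1(w)\le|w|,\qquad w^Tu(w)=|w|\,u_1(w).\tag{2}$$

Let $\theta,W,W'$ be independent $N(0,I/p)$ vectors. Given these, let $Y$ be a sample from $N(\theta,\Sigma_W)$. For $0\le s\le s_0=\min(\lambda/2,\kappa^{-1/2})$, set

$$V_s=W'\cos s+W\sin s,\qquad\xi_s=W\cos s-W'\sin s,\qquad\mu_s=(\theta+V_s)/2.$$

Let $Q_s$ be the pseudo-posterior from the prior $N\{\mu_s,I/(2p)\}$. With $A=\{\vartheta:\vartheta_1\le\theta_1\}$, define

$$H^s=Q_s(A),\qquad D_s=-\sqrt n\operatorname{Cov}_{Q_s}(1_A,\xi_s^T\vartheta),\qquad J_s^2=\sup_{a\neq0}\frac{n\operatorname{Var}_{Q_s}(a^T\vartheta)}{a^T\Sigma_Wa}.$$

For every set $B$ and vector $r$, the Cauchy–Schwarz inequality gives

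$$\sqrt n\,|\operatorname{Cov}_{Q_s}(1_B,r^T\vartheta)|\le\tfrac12J_s(r^T\Sigma_Wr)^{1/2}\le\tfrac12J_s|r|.\tag{3}$$

**Lemma 1.** *Given $(\mu_s,\xi_s)$, the variables $(\theta,Y)$ are generated by a pair in $\mathcal N$ with prior $N\{\mu_s,I/(2p)\}$. Consequently $|EH^s-1/2|\le\Delta$ and $EJ_s^2\le K$. Moreover,*

$$EH^0-EH^s=\frac p{\sqrt n}\int_0^sED_t\,dt,\qquad E\,\mathrm{TV}(Q_s,Q_0)\le\frac{sp\sqrt K}{2\sqrt n}.\tag{4}$$

*Proof.* The vectors $\theta,V_s,\xi_s$ are independent $N(0,I/p)$. So $\theta-\mu_s=(\theta-V_s)/2$ is $N\{0,I/(2p)\}$ and independent of $(\mu_s,\xi_s)$. Also

$$W=V_s\sin s+\xi_s\cos s=(2\mu_s-\theta)\sin s+\xi_s\cos s.\tag{5}$$

Given $(\mu_s,\xi_s)$, the covariance $\Sigma_W$ is therefore a function of $\theta$ with Lipschitz constant at most $2s\le\lambda$. This proves the first assertion, and the two bounds follow by averaging.

The density of $Q_s$ is proportional to $L\exp(2p\mu_s^T\vartheta-p|\vartheta|^2)$. The normalizing constant is finite for every center, so we may differentiate under the integral. Since $d\mu_s/ds=\xi_s/2$,

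$$\frac d{ds}Q_s(B)=p\operatorname{Cov}_{Q_s}(1_B,\xi_s^T\vartheta).$$

Integrate in $s$, and use (3) and $E(J_t|\xi_t|)\le\sqrt K$. This gives both parts of (4). ∎

The next lemma shows that calibration and sandwich precision together force a normal shape.

**Lemma 2.** *Let $\nu_k$ be random distributions on $\mathbb R$ with continuous distribution functions $F_k$. Let $Z_k\sim N(0,1)$ be independent of $\nu_k$. Suppose that $F_k(Z_k)$ converges in law to the uniform distribution, and that $\limsup E\operatorname{Var}(\nu_k)\le1$. Then $\nu_k\to N(0,1)$ weakly, in probability.*

*Proof.* Let $q_k$ be the quantile function of $\nu_k$. Then $E\Phi\{q_k(v)\}=\Pr\{F_k(Z_k)<v\}\to v$.

Fix $v\in(1/2,1)$ and put $z=\Phi^{-1}(v)$. Let $m_k$ and $\ell_k$ be the midpoint and half-length of $[q_k(1-v),q_k(v)]$. For $m\in\mathbb R$ and $\ell\ge0$, define

$$h(m,\ell)=2v-1+\frac{\phi(z)}z(\ell^2-z^2)-\Phi(m+\ell)+\Phi(m-\ell).$$

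Among intervals of a given positive length, the centered one has the largest normal probability. Also, $t\mapsto2\Phi(\sqrt t)-1$ is strictly concave, with slope $\phi(z)/z$ at $t=z^2$. Hence $h\ge0$, with equality only at $(0,z)$. The lower limit of $h$ at infinity is at least $2v-1-z\phi(z)>0$. Thus $h$ is bounded away from zero outside each neighborhood of $(0,z)$.

Put $d_k(v)=E\ell_k^2-z^2$. Then

$$0\le Eh(m_k,\ell_k)=\frac{\phi(z)}z\,d_k(v)+o(1).\tag{6}$$

So the negative part of $d_k$ tends to zero pointwise. It is dominated by $z^2$, so it also tends to zero in $L^1(1/2,1)$.

On the other hand, $2\int_{1/2}^1\ell_k^2\,dv\le\operatorname{Var}(\nu_k)$ and $2\int_{1/2}^1z^2\,dv=1$. Therefore $\limsup\int d_k\,dv\le0$, and $d_k\to0$ in $L^1$.

Every subsequence now has a further subsequence along which $d_k(v)\to0$ for almost every $v$. For these $v$, (6) gives $(m_k,\ell_k)\to(0,z)$ in probability. Convergence of the quantiles on a dense set proves the lemma. ∎

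**Lemma 3.** *There are $c_1>0$ and $\eta\in(0,s_0]$, depending only on $\kappa$ and $\lambda$, such that $ED_s\ge c_1$ whenever each of*

$$p/n,\qquad\Delta,\qquad K-1,\qquad s,\qquad sp/\sqrt n\tag{7}$$

*is at most $\eta$.*

*Proof.* Write $u_1=u_1(W)$ and $\sigma^2=e_1^T\Sigma_We_1=\kappa^{-1}+\gamma u_1^2$. By (2),

$$\rho:=\frac{e_1^T\Sigma_WW}{\sigma}=\sigma W_1+\frac{\gamma u_1^2(|W|-W_1)}{\sigma}.$$

Given $|W|$, the variable $W_1$ is symmetric and $\sigma$ is strictly increasing in it. So $E(\sigma W_1)>0$. The second term is nonnegative. As $p\to\infty$ it tends in probability to a positive constant, because $|W|\to1$, $W_1\to0$ and $u_1\to1/2$. Hence $c_1:=\inf_pE\rho/(4\sqrt\pi)$ is positive.

If the lemma fails, there is a sequence of problems along which $ED_s<c_1$ and every quantity in (7) has upper limit at most zero. We obtain a contradiction by showing that

$$ED_s-E\rho/(2\sqrt\pi)\to0.\tag{8}$$

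At $s=0$ we have $\xi_0=W$, so the model in Lemma 1 has constant covariance. Given $(\mu_0,W,Y,U)$, the vector $\theta$ is normal with some mean $m$ and covariance $\Omega=(n\Sigma_W^{-1}+2pI)^{-1}$. This matrix satisfies

$$\Sigma_W/(n+2p)\preceq\Omega\preceq\Sigma_W/n.$$

Put $a_1=e_1/\Omega_{11}^{1/2}$. Write $W=b_1a_1+b_2a_2$, where $a_1,a_2$ are orthonormal in the inner product $\Omega$ and depend only on $W$. When $p=1$, omit $a_2$ throughout. Then

$$|\sqrt n\,b_1-\rho|\le C(p/n)|W|,\qquad n(b_1^2+b_2^2)\le|W|^2,$$

where $C$ depends only on $\kappa$. Let $X_j=a_j^T(\vartheta-m)$ and $Z=a_1^T(\theta-m)$. The variable $Z$ is standard normal and independent of $W$.

Fix a unit vector $(t_1,t_2)$ and put $a=t_1a_1+t_2a_2$. The variable $a^T(\theta-m)$ is standard normal and independent of the random law of $t_1X_1+t_2X_2$ under $Q_0$. That law has variance at most $J_0^2(1+2p/n)$. Given $(\mu_0,W)$, the direction $a$ is fixed, so $\Delta\to0$ implies that $H_a$ is asymptotically uniform. By Lemma 2, the law tends to $N(0,1)$ in probability.

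Apply this to a countable dense set of directions, and use the Cramér–Wold theorem along almost surely convergent subsequences. The law of $(X_1,X_2)$ under $Q_0$ tends to $N(0,I_2)$ in probability. By (4), the same is true under $Q_s$.

Under $Q_s$, the variances of the $X_j$ are at most $J_s^2(1+2p/n)$, which is bounded in probability. Together with tightness, this bounds their second moments in probability. Uniform integrability and continuity of the normal limit now give

$$\sup_z\big|\operatorname{Cov}_{Q_s}(1\{X_1\le z\},X_j)+\phi(z)1\{j=1\}\big|\to0$$

in probability.

We have $A=\{X_1\le Z\}$, and $W^T\vartheta$ equals $b_1X_1+b_2X_2$ plus a term not depending on $\vartheta$. By (3), replacing $\xi_s$ by $W$ changes $D_s$ by at most $J_s|\xi_s-W|/2$, which tends to zero in probability. Hence $D_s-\rho\phi(Z)\to0$ in probability.

Finally, $|\rho|\le|W|$, and $|D_s|\le J_s|\xi_s|/2$ is bounded in $L^{4/3}$ by Hölder's inequality. We may therefore take expectations. Since $E\phi(Z)=1/(2\sqrt\pi)$, this proves (8). ∎

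The last lemma limits how well any statistic can locate $\theta_1$. Its proof uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

**Lemma 4.** *If $p\le n$ and $s\le s_0$, then for every function $t$ of $(\mu_s,\xi_s,Y,U)$ and every $\delta>0$,*

$$E\big[u_1(W)1\{|\theta_1-t|\le\delta\}\big]\le3\delta\sqrt n.$$

*Proof.* Condition on $(\mu_s,\xi_s,U)$. By (5), $v(\theta)=u(W)$ is an $s$-Lipschitz vector field with $|v|\le1$. Let $f(\theta,Y)$ be the conditional joint density, and let $\psi(x)=\max\{-\delta,\min(x,\delta)\}$. The divergence in $\theta$ of $\psi(\theta_1-t)fv$ integrates to zero. Therefore

$$E\big[v_11\{|\theta_1-t|\le\delta\}\big]=-E\{\psi(\theta_1-t)(R_1+R_2)\}.$$

Here $R_1=\operatorname{div}v-2p\,v^T(\theta-\mu_s)$, and $R_2$ is the derivative of the true log-likelihood in the direction $v$.

The Gaussian divergence identity (Nualart, 2006, Proposition 1.3.1) gives

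$$ER_1^2=2pE|v|^2+E\operatorname{tr}\{(\nabla v)^2\}\le3p.$$

Given $\theta$, the variable $R_2$ has mean zero and variance

$$n\left\{v^T\Sigma_W^{-1}v+\tfrac12\|\Sigma_W^{-1/2}\dot\Sigma\,\Sigma_W^{-1/2}\|_F^2\right\},$$

where $\dot\Sigma=\gamma(\dot vv^T+v\dot v^T)$ and $\dot v=(\nabla v)v$. Now $v^T\Sigma_W^{-1}v=|v|^2/(\kappa^{-1}+\gamma|v|^2)\le1$ and $|\dot v|\le s\le\kappa^{-1/2}$. The Frobenius norm is therefore at most 2, and $ER_2^2\le3n$. Hence $E(R_1+R_2)^2\le6n$. Since $|\psi|\le\delta$, the result follows. ∎

**Proof of Theorem 1.** Take $\eta$ and $c_1$ from Lemma 3. If $\Delta>\eta$, there is nothing to prove. Otherwise put $s=\eta\min(1,\sqrt n/p)$. Lemma 3 applies at every $t\le s$. Lemma 1 then gives

$$2\Delta\ge EH^0-EH^s\ge c_1sp/\sqrt n=c_1\eta\min(1,p/\sqrt n).\qquad∎$$

**Proof of Theorem 3.** Suppose that coverage is at least $\beta$ for every pair in $\mathcal N$. By Lemma 1, the event $B_s=\{\alpha/2\le H^s\le1-\alpha/2\}$ has probability at least $\beta$. As $p\to\infty$, $u_1(W)\to1/2$ in probability. So $E\{u_1(W)1_{B_s}\}\ge\beta/4$ once $p$ exceeds a constant depending on $\beta$.

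Let $t$ be the mean of $\vartheta_1$ under $Q_s$. Then

$$\begin{aligned}\Gamma_s:=-\operatorname{Cov}_{Q_s}(1_A,\vartheta_1)&=H^sE_{Q_s}(\vartheta_1-\theta_1)_++(1-H^s)E_{Q_s}(\theta_1-\vartheta_1)_+\\&\ge\min(H^s,1-H^s)\,|t-\theta_1|.\end{aligned}$$

Use $|W|\ge u_1(W)$, and apply Lemma 4 with $\delta=\beta/(24\sqrt n)$. This gives

$$E(|W|\Gamma_s)\ge\frac{\alpha\delta}2\Big(\frac\beta4-3\delta\sqrt n\Big)=\frac{\alpha\beta^2}{384\sqrt n}.$$

Write $\xi_s=|W|e_1\cos s+r$, where $r=(W-|W|e_1)\cos s-W'\sin s$. By (2), the vector $W-|W|e_1$ is orthogonal to $u(W)$. Since $s\le\kappa^{-1/2}$,

$$(r^T\Sigma_Wr)^{1/2}\le\kappa^{-1/2}(2|W|+|W'|).$$

Now (3), $\cos s\ge1/2$ and $K\le c_0\kappa$ give

$$ED_s\ge\frac{\alpha\beta^2}{768}-\frac32\sqrt{K/\kappa}\ge\frac{\alpha\beta^2}{1536}\qquad(0\le s\le s_0).$$

By (4), $1\ge EH^0-EH^{s_0}\ge s_0\alpha\beta^2p/(1536\sqrt n)$. This is false when $p\ge C\sqrt n$ and $C$ is large enough. ∎

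## Appendix B: Pivot Results

We use three published results.

**(F1)** Let $Q$ have density $e^{-\psi}$ on an open convex set. Suppose that $\psi(\vartheta)-\vartheta^T\Lambda\vartheta/2$ is convex, where $\Lambda\succeq aI$ and $a>0$. Then $\operatorname{Cov}_Q\preceq\Lambda^{-1}$. Also

$$\mathrm{KL}(P\|Q)\le\frac1{2a}\int|\nabla g|^2\,dP$$

whenever $g=\log(dP/dQ)$ is locally Lipschitz (Brascamp and Lieb, 1976; Bobkov and Ledoux, 2000).

**(F2)** Let $X_i$ be independent copies of a centered vector $X\in\mathbb R^p$ with identity covariance and finite fourth moment. The quadratic Wasserstein distance from $n^{-1/2}\sum_iX_i$ to $N(0,I)$ is at most $14p^{1/4}\|E(XX^T|X|^2)\|_F^{1/2}/\sqrt n$ (Bonis, 2020, Theorem 1).

**(F3)** For a normal sample, $\|\Sigma^{-1/2}S\Sigma^{-1/2}-I\|\le C(\delta+\delta^2)$ with probability at least $1-4e^{-t^2}$, where $\delta=(\sqrt p+t)/\sqrt n$ and $C$ is absolute. This is Theorem 4.6.1 of Vershynin (2018), combined with the chi-squared bound for the sample mean.

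The use of a log-Sobolev inequality such as (F1) to compare posteriors follows work on Laplace approximation, for example Kasprzak, Giordano and Broderick (2022).

In this appendix $L$ is $L_{PV}$ or $L_{SW}$. Fix $0<\omega\le1/16$ and put $\epsilon=\{\omega/(64\kappa)\}^{1/2}$. Let $R=\{\vartheta:T_{SW}(\vartheta)<\omega n\}$, and let $B(\theta,\epsilon)$ denote a Euclidean ball. Let $F$ be the event on which

$$\frac1{2\kappa}I\preceq S\preceq\frac32I,\qquad|\bar y-\theta|\le\epsilon,\qquad\Pi\{B(\theta,\epsilon)\}\ge e^{-\omega n/16}.$$

**Lemma 5.** *For every point $\mu$ and every $r>0$,*

$$\Pr\big[\Pi\{B(\theta,\epsilon)\}<e^{-\omega n/16}\big]\le\Pr(|\theta-\mu|>r)+(1+4r/\epsilon)^pe^{-\omega n/16}.$$

*Proof.* Cover $B(\mu,r)$ by at most $(1+4r/\epsilon)^p$ balls of radius $\epsilon/2$. Any of these balls that contains $\theta$ lies inside $B(\theta,\epsilon)$. On the event in question, either $\theta\notin B(\mu,r)$, or $\theta$ lies in a covering ball of prior mass less than $e^{-\omega n/16}$. Sum the masses of these balls. ∎

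**Lemma 6.** *On $F$, the following statements hold.*

*(a) Outside $R$, we have $dQ/d\Pi\le e^{-\omega n/4}$.*

*(b) On $R$, we have $\nabla^2(-\log L)\succeq(1-6\omega)nS^{-1}$.*

*(c) Let $\omega=1/16$ and let $\Pi$ satisfy Assumption 1. If $P$ is a distribution on $\Theta$ with $g=\log(dP/dQ)$ locally Lipschitz, then*

$$\mathrm{TV}(P,Q)\le2P(R^c)+e^{-n/64}+\Big(\frac3n\int|\nabla g|^2\,dP\Big)^{1/2}.$$

*Proof.* (a) On $B(\theta,\epsilon)$ we have $T_{PV}\le T_{SW}\le2\kappa n(2\epsilon)^2=\omega n/8$. Hence $\int L\,d\Pi\ge e^{-\omega n/8}$. Outside $R$ we have $T_{SW}\ge T_{PV}\ge\omega n/(1+\omega)\ge3\omega n/4$, so $L\le e^{-3\omega n/8}$.

(b) This is immediate for $L_{SW}$. For $L_{PV}$, use the coordinates $\sqrt nS^{-1/2}(\vartheta-\bar y)$ and put $w=T_{SW}/n$. The smallest eigenvalue of the Hessian of $T_{PV}/2$ is $(1-3w)/(1+w)^3$. On $R$ this is at least $(1-3w)^2\ge1-6\omega$.

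(c) If $P(R)<1/2$, the bound is trivial. Otherwise, by (b) and Assumption 1, $Q(\cdot\mid R)$ satisfies (F1) with $a=\frac58\cdot\frac23n-\frac14n=n/6$. By Pinsker's inequality,

$$\mathrm{TV}\{P(\cdot\mid R),Q(\cdot\mid R)\}^2\le\frac3{2nP(R)}\int_R|\nabla g|^2\,dP\le\frac3n\int|\nabla g|^2\,dP.$$

Removing the conditioning costs at most $P(R^c)+Q(R^c)$, and (a) bounds the last term. ∎

**Proof of Theorem 2(a).** Constants here depend only on $\kappa$, $\lambda$ and $M$. We may assume $p\le c\sqrt n$ for a small $c$, since the claim is otherwise trivial. Take $\omega=1/16$.

Apply Lemma 5 with $\log(1+r)=\omega n/(64p)$. Its first term is at most $Cp/\sqrt n$, by Assumption 1 and Markov's inequality. Its second term is at most $e^{-\omega n/32}$ when $c$ is small. By Assumptions 2 and 3, the other two conditions in $F$ fail with probability at most $Cp/n$. Thus $\Pr(F^c)\le Cp/\sqrt n$.

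For $X=\Sigma(\theta)^{-1/2}(y_1-\theta)$, Assumption 3 gives $\|E(XX^T|X|^2\mid\theta)\|\le\kappa^2Mp$. The Frobenius norm of this matrix is therefore at most $\kappa^2Mp^{3/2}$. By (F2) and a measurable choice of optimal couplings (Villani, 2009, Corollary 5.22), there is a vector $x$ such that

$$x\mid\theta\sim N\{\theta,\Sigma(\theta)/n\},\qquad d:=\sqrt n(x-\bar y),\qquad E|d|^2\le Cp^2/n.$$

Let $P$ be the posterior of $\theta$ given $x$. Draw $\vartheta$ from $P$, conditionally independently of everything else given $x$. Then $(\vartheta,x)$ has the same law as $(\theta,x)$. So both $z=\sqrt n(\vartheta-x)$ and $z_0=\sqrt n(\theta-x)$ have $k$th absolute moments at most $C_kp^{k/2}$.

Up to an additive constant,

$$g(\vartheta)=\log\frac{dP}{dQ}=-\tfrac12\log\det\Sigma(\vartheta)-\tfrac12z^T\Sigma(\vartheta)^{-1}z-\log L(\vartheta).$$

The function $\Sigma$ is differentiable almost everywhere. By Assumption 2, the terms of $\nabla g$ that involve its derivative have norm at most $C(p+|z|^2)$. The remaining terms, divided by $\sqrt n$, equal

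$$\{S^{-1}-\Sigma(\vartheta)^{-1}\}z+S^{-1}d-\chi S^{-1}(z+d).$$

Here $\chi=0$ for $L_{SW}$, and $\chi=1-(1+T_{SW}/n)^{-2}$ for $L_{PV}$.

On $F$, we have $0\le\chi\le\min(1,C|z+d|/\sqrt n)$. Considering $|d|\le|z|$ and $|d|>|z|$ separately gives $\chi|z+d|\le C(|d|+|z|^2/\sqrt n)$. Also

$$\|S-\Sigma(\vartheta)\|\le\|S-\Sigma(\theta)\|+\lambda(|z|+|z_0|)/\sqrt n.$$

Therefore, on $F$,

$$\frac{|\nabla g|}{\sqrt n}\le C\left\{|d|+\|S-\Sigma(\theta)\|\,|z|+\frac{p+|z|^2+|z_0|^2}{\sqrt n}\right\}.$$

By Assumption 3 and the Cauchy–Schwarz inequality, the right side has second moment at most $Cp^2/n$.

Finally, on $F$ the event $\vartheta\notin R$ implies $|z+d|^2\ge\omega n/(2\kappa)$. So $E\{1_FP(R^c)\}\le Cp/n$. Lemma 6(c) and Jensen's inequality now give $E\,\mathrm{TV}(P,Q)\le Cp/\sqrt n$.

For every $a\ne0$, the variable $P\{\vartheta:a^T\vartheta\le a^T\theta\}$ is exactly uniform. It differs from $H_a$ by at most $\mathrm{TV}(P,Q)$. The integral defining $\Delta$ is the Wasserstein distance of order one to the uniform law, so it is at most $E\,\mathrm{TV}(P,Q)$. ∎

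**Proof of Theorem 2(b).** All bounds below are uniform over $\mathcal N$. By (F3),

$$E\|\Sigma(\theta)^{-1/2}S\Sigma(\theta)^{-1/2}\|\le1+o(1).\tag{9}$$

For $L_{SW}$ we have $\operatorname{Cov}_Q\preceq S/n$, which proves the claim.

For $L_{PV}$, fix $\omega\le1/16$. Lemma 5 with $r=(n/p)^{1/2}$, together with (F3) and chi-squared tail bounds, gives $\Pr(F^c)\le e^{-cn}$ for large $n$. Here $c>0$ depends on $\omega$ and $\kappa$.

Since $e^{-n/2}\le L_{PV}\le1$, we always have $dQ/d\Pi\le e^{n/2}$. By Jensen's inequality,

$$\exp\{\tfrac p2E_Q|\vartheta-\mu|^2\}\le e^{n/2}\int e^{p|\vartheta-\mu|^2/2}\,d\Pi=e^{n/2}2^{p/2}.$$

Thus $E_Q|\vartheta-\mu|^2\le2n$. The event $F^c$ contributes at most $2\kappa n^2e^{-cn}$ to $K(L)$.

On $F$, Lemma 6(b) and (F1) bound the covariance of $Q(\cdot\mid R)$ by $S/\{(1-6\omega)n\}$. The mean $m$ of this distribution lies in $R$, so $|m-\theta|\le1$. For a unit vector $a$, Lemma 6(a) gives

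$$\operatorname{Var}_Q(a^T\vartheta)\le E_Q\{a^T(\vartheta-m)\}^2\le\frac{a^TSa}{(1-6\omega)n}+Ce^{-\omega n/4}(1+|\theta-\mu|^2).$$

By (9), $\limsup K(L_{PV})\le(1-6\omega)^{-1}$. Now let $\omega\downarrow0$. ∎

**The pivot in Section 4.2.** Take $\kappa=4$ and $\omega=1/16$. By (F3) and Lemma 5 with $r=(n/p)^{1/2}$, we have $\Pr(F)\to1$. Apply Lemma 6(c) with $Q$ the pivot pseudo-posterior and $P$ the sandwich pseudo-posterior.

Under $P$, the vector $\sqrt nS^{-1/2}(\vartheta-\bar y)$ is normal. Its covariance is at most $I$, and its mean is bounded in probability. Hence $\int T_{SW}^3\,dP$ is of order $p^3$ in probability, and $P(R^c)\to0$.

Up to a constant, $g=(T_{PV}-T_{SW})/2$. On $F$ this gives $|\nabla g|^2/n\le CT_{SW}^3/n^2$. Since $p^3/n^2\to0$, the total variation distance between the two pseudo-posteriors tends to zero in probability. ∎
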